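# Faster rates and fewer points for the Nyström method with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized empirical risk minimization with a convex Lipschitz loss on the span of a subset of the data. Della Vecchia, De Vito, Mourtada and Rosasco showed that, for sub-gaussian inputs, this Nyström estimator attains the classical fast rates of support vector machines. We prove a sharper bound for a larger class of inputs, which includes Sobolev kernels. For the hinge loss and other piecewise linear losses, the same estimator converges polynomially faster, for every capacity exponent $p$, approximation exponent $r$ and noise exponent $\theta>0$. When $\theta=r=1$, the rate improves from $n^{-1/(1+p)}$ to $n^{-\min\{1,1/(2p)\}}$, up to logarithms. A greedy step then reduces the number of points in the predictor, in this case to $O(\log^p n)$. For the hinge loss, lower bounds determine the minimax exponent and the optimal number of points for all these parameters.

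## 1 Introduction

Kernel methods become expensive on large datasets. The Nyström method lowers their cost by searching for a predictor in the span of $m$ of the $n$ inputs. For the square loss, its accuracy and the required size of $m$ are well understood [1, 12].

Non-smooth losses were treated by Della Vecchia, De Vito, Mourtada and Rosasco [9]. Their main theorem (Section 5 there) assumes sub-gaussian inputs, covariance eigenvalues $\sigma_j\lesssim j^{-1/p}$ and a variance bound with exponent $\theta$. If the approximation error decays with exponent $r$, it gives the rate

$$n^{-\min\left\{\frac{2r}{r+1},\ \frac{r}{r(2-p-\theta+\theta p)+p}\right\}}.\tag{1}$$

This is also the rate known without subsampling [16, Theorem 7.23], and it improves on the bound for random features in [17]. Related analyses based on a variance bound appear in [3] and, more recently, in [14]. Exponential classification rates are known under additional conditions, such as a minimal mass condition [6] or a hard margin for a well-specified smooth surrogate [22]. We make no such assumptions.

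We show that (1) is not sharp for the hinge loss. A variance bound does not distinguish small errors on a large set from large errors on a small set. For the hinge loss it is tight only for errors of the second kind. The capacity term in (1) corresponds to errors of the first kind. We separate the two by using a different variance bound at each scale of a chaining argument.

Section 2 gives the setting and Section 3 the estimator. Section 4 contains the main theorem. Section 5 reduces the number of Nyström points, and Section 6 gives lower bounds for classification. The proofs are in the appendix.

**Main contributions.** Theorem 1 is an excess risk bound for all convex Lipschitz losses that can be clipped. It dispenses with sub-gaussianity and with the unclipped variance condition of [9], and it removes the first exponent in (1). Its main consequence, Corollary 4, strictly improves the second exponent for piecewise linear losses. Theorems 5 and 6 divide the number of points needed for accuracy $\varepsilon$ by $\varepsilon^{-2p}$, up to logarithms. Theorems 7 and 8 give the corresponding lower bounds.

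## 2 Setting and notations

Let $\mathcal H$ be a real separable Hilbert space and $\mathcal Y$ a Polish space. We observe $n\ge3$ independent copies $(x_i,y_i)$ of a pair $(X,Y)\in\mathcal H\times\mathcal Y$ with law $P$. The risk of a predictor is $L(f)=\mathbb E\,\ell(Y,f(X))$. We identify $w\in\mathcal H$ with the function $\langle w,\cdot\rangle$.

**Assumption 1 (Loss).** The loss $\ell\ge0$ is convex and $G$-Lipschitz in its second argument, and $\sup_y\ell(y,0)<\infty$. For some $M>0$ we have $\ell(y,z^{cl})\le\ell(y,z)$, where $z^{cl}$ is the projection of $z$ onto $[-M,M]$.

Let $f_*$ minimize $L$ over all measurable functions, with $|f_*|\le M$. The excess risk and the approximation error are

$$\mathcal E(f)=L(f)-L(f_*),\qquad \mathcal A(\lambda)=\min_{w\in\mathcal H}\ \mathcal E(w)+\lambda\|w\|^2 .$$

The minimizer $w_\lambda$ satisfies $\|w_\lambda\|^2\le\mathcal A(\lambda)/\lambda$. We measure capacity in the seminorm

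$$\|w\|_\psi=\inf\{t>0:\ \mathbb E\exp(\langle w,X\rangle^2/t^2)\le2\}.$$

**Assumption 2 (Capacity).** There are $a>0$ and $p\in(0,1)$ such that, for every $t>0$, the unit ball of $\mathcal H$ is covered by at most $\exp((a/t)^{2p})$ balls of $\|\cdot\|_\psi$-radius $t$.

For large $t$ one ball suffices, so $\|w\|_\psi\lesssim\|w\|$.

**Example 1 (The model of [9]).** Let $\Sigma=\mathbb E[X\otimes X]$. Suppose that $X$ is centered and sub-gaussian, that is, $\|w\|_\psi\lesssim\|\Sigma^{1/2}w\|$, and that $\Sigma$ has eigenvalues $\sigma_j\lesssim j^{-1/p}$. An ellipsoid with semi-axes $O(j^{-1/(2p)})$ has metric entropy $O(t^{-2p})$ [7], so Assumption 2 holds.

**Example 2 (Sobolev kernels).** Let $X$ be the feature map of the space $W_2^k([0,1]^d)$, with $k>d/2$. The unit ball has sup-norm entropy $O(t^{-d/k})$ [2]. Hence Assumption 2 holds with $p=d/(2k)$ for every input distribution.

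Write $w^{cl}(x)=\langle w,x\rangle^{cl}$ and $h_w(x,y)=\ell(y,w^{cl}(x))-\ell(y,f_*(x))$.

**Assumption 3 (Truncated variance bound).** There are $V>0$, $\theta\in[0,1]$ and $s\in(0,2]$, with $s\ge\theta$, such that

$$\mathbb E\min\{h_w^2,u^2\}\le V\,u^{2-s}\,(\mathbb E h_w)^\theta\qquad\text{for all }w\in\mathcal H,\ u>0 .$$

The case $s=2$ is exactly the clipped variance bound of [9, 16]. We will see that the usual low-noise condition gives $s=\theta$ for the hinge loss.

In [9] the variance bound is also imposed on every unclipped predictor. For the hinge loss this fails unless $X=0$ almost surely. Indeed, if $\mathbb P(Y\langle w,X\rangle<0)>0$, the second moment of the loss along the ray $tw$ grows like $t^2$, while the risk grows like $t$. We do not use that condition.

### 2.1 Notation

We write $Pg=\mathbb Eg$ and $P_ng$ for the empirical mean. The empirical risk is $\widehat L$, and $\widehat\Sigma=n^{-1}\sum_ix_i\otimes x_i$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the parameters of the assumptions and on $T$, $r$, $A_0$ below. In a hypothesis, $\gtrsim$ hides a sufficiently large constant.

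## 3 ERM on random subspaces

For $\alpha>0$, the leverage scores are $l_i=n^{-1}\langle x_i,(\widehat\Sigma+\alpha I)^{-1}x_i\rangle$. Approximate leverage score (ALS) sampling draws $m$ inputs independently, with probabilities

$$\pi_i\ge l_i\Big/\Big(T^2\sum_jl_j\Big)$$

for a fixed $T\ge1$. Scores that are correct up to a factor $T$ give such probabilities. Let $\mathcal B_m$ be the span of the sampled points and $\mathcal P_m$ the projection onto it. The estimator of [9] is

$$\widehat\beta=\operatorname*{argmin}_{\beta\in\mathcal B_m}\ \widehat L(\beta)+\lambda\|\beta\|^2 .\tag{2}$$

Given the points, (2) is an $m$-dimensional convex problem built from $nm$ inner products. Each prediction costs $m$ inner products.

## 4 Fast rates

Define

$$\kappa=\max\Big\{2-\theta,\ 2-\frac{2\theta(1-p)}{s}\Big\},\qquad
\omega_n=\begin{cases}1&\text{if }s=2,\\ \log^{2+p}n&\text{if }s=2-2p,\\ \log^pn&\text{otherwise.}\end{cases}$$

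**Theorem 1.** *Under Assumptions 1–3, fix $\lambda,\alpha>0$ and $\delta\in(0,1)$, and set $\tau=\log(5/\delta)$. If $m\gtrsim\alpha^{-p}\log(n/\delta)$, then with probability at least $1-\delta$,*

$$\begin{aligned}\mathcal E(\widehat\beta^{cl})+\lambda\|\widehat\beta\|^2\lesssim{}&\Big(\frac{\omega_n}{\lambda^pn}\Big)^{\frac1{\kappa-p}}+\sqrt{\frac{\alpha\mathcal A(\lambda)}\lambda}+\Big(\frac\tau n\Big)^{\frac1{2-\theta}}+\mathcal A(\lambda)\\&+\min\Big\{\frac{\mathcal A(\lambda)}\delta,\ \frac{\tau\sqrt{\log n}}n\sqrt{\frac{\mathcal A(\lambda)}\lambda}\Big\}.\end{aligned}$$

*If $m\gtrsim\alpha^{-p}\log n$, the same bound holds in expectation, with $\tau=1$ and without the last term.*

The proof is in Appendix A. To obtain rates, suppose that for some $r\in(0,1]$,

$$\mathcal A(\lambda)\le A_0\lambda^r\quad\text{for all }\lambda>0,\tag{3}$$

and put

$$\zeta(k)=\frac r{r(k-p)+p},\qquad D(\varepsilon)=\varepsilon^{-p(1-r)/r}.$$

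These satisfy $\varepsilon^{-1/\zeta(k)}=D(\varepsilon)\,\varepsilon^{-k}$. Substituting in Theorem 1, and using $\zeta(\kappa)\le1/(2-\theta)$, gives the following.

**Corollary 2.** *Under Assumptions 1–3 and (3), let*

$$\varepsilon_n=(\omega_n/n)^{\zeta(\kappa)},\qquad\lambda=\varepsilon_n^{1/r},\qquad\alpha=\lambda\varepsilon_n,\qquad m\gtrsim D(\varepsilon_n)\,\varepsilon_n^{-2p}\log n .$$

*Then $\mathbb E[\mathcal E(\widehat\beta^{cl})+\lambda\|\widehat\beta\|^2]\lesssim\varepsilon_n$.*

For $s=2$ we have $\kappa=2-\theta+\theta p$, and $\zeta(\kappa)$ is the second exponent in (1). Thus the exponent $2r/(r+1)$ disappears, in expectation and at any fixed confidence level. This part of the improvement is elementary. The larger gain comes from $s<2$.

### 4.1 Piecewise linear losses

**Assumption 4 (Piecewise linear loss with low noise).** There is a finite set of knots $\mathcal K\subset[-M,M]$, containing $\pm M$, such that every $\ell(y,\cdot)$ is affine between consecutive knots. Choose $f_*$ with values in $\mathcal K$. For some $c_0>0$ and $\theta\in(0,1]$, every measurable $g:\mathcal H\to\mathcal K$ satisfies

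$$\mathbb P(g(X)\ne f_*(X))\le c_0\,\mathcal E(g)^\theta .$$

For the hinge loss $\mathcal K=\{-1,1\}$, and this is Tsybakov's condition [18], which is the usual way to verify the variance bound [16, Theorem 8.24]. Other examples are the absolute and pinball losses with finitely many labels.

**Proposition 3.** *Assumptions 1 and 4 imply Assumption 3 with $s=\theta$.*

The proof integrates a weak-type inequality which, for the hinge loss, appears in [6, Lemma 1]. Corollary 2 now gives our main rate.

**Corollary 4.** *Under Assumptions 1, 2, 4 and (3), Corollary 2 holds with $\kappa=\max\{2-\theta,2p\}$. That is,*

$$\mathbb E\,\mathcal E(\widehat\beta^{cl})\lesssim\Big(\frac{\omega_n}n\Big)^{\min\left\{\frac r{r(2-p-\theta)+p},\ \frac r{p(r+1)}\right\}},$$

*where $\omega_n=\log^pn$, except that $\omega_n=\log^{2+p}n$ when $2p=2-\theta$.*

### 4.2 Comparison with previous rates

The value $2-\theta+\theta p$ exceeds $2-\theta$ by $\theta p$, and it exceeds $2p$ by $(2-\theta)(1-p)$. Since $\zeta$ is decreasing, Corollary 4 improves (1) by a power of $n$ for all $p\in(0,1)$ and $\theta,r\in(0,1]$.

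For instance, take $\theta=r=1$ and $p=1/2$. Up to logarithms, the rate is $n^{-1/2}$ in [17], $n^{-2/3}$ in [9], and $n^{-1}$ here. The proof also covers the estimator without subsampling, for which the term containing $\alpha$ is absent.

## 5 Reducing the number of Nyström points

Under Assumption 4, let $\Delta$ be the smallest gap between knots and let $[z]$ be a knot nearest to $z$. Write $[w](x)=[\langle w,x\rangle]$. For the hinge loss this is the sign. After rounding, it is enough to approximate a predictor to constant accuracy at most inputs.

### 5.1 Greedy selection

Take $n$ further independent inputs $x_1',\dots,x_n'$. Given $w$, start with no selected points, and let $\Pi$ be the projection onto the span of the current selection. While

$$\max_i|\langle w-\Pi w,x_i'\rangle|>\Delta/8,$$

select a maximizer. Ties are broken by independent uniform marks attached to the inputs. Return $\widetilde w=\Pi w$, and let $\widetilde m$ be the number of selected points. Once $w$ has been evaluated at the inputs, this takes $O(n\widetilde m)$ inner products and $O(n\widetilde m^2)$ operations.

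**Theorem 5.** *In the setting of Corollary 4, apply this procedure to $\widehat\beta$. The output $\widetilde\beta$ satisfies*

$$\mathbb E\,\mathcal E([\widetilde\beta])\lesssim\varepsilon_n,\qquad\mathbb E\,\widetilde m\lesssim D(\varepsilon_n)\log^pn .$$

Training first and sparsifying afterwards is due to Cotter, Shalev-Shwartz and Srebro [8]. They keep $O(\|w\|^2)$ points for bounded kernels, whereas we keep about $\|w\|^{2p}$. The selection rule is $f$-greedy interpolation, and our count of its steps adapts the determinant and entropy arguments of [11, 13, 21].

### 5.2 Minimizing the rounded risk

One can also train directly on a small subspace, at the price of convexity. Set

$$\varepsilon_n^*=(\log^{1+p}n/n)^{\zeta(2-\theta)},\qquad R^2=A_0(\varepsilon_n^*)^{1-1/r}.$$

Take two independent samples of size $n\ge m$. For a set $S$ of at most $m$ inputs from the first, fix an orthonormal basis of its span. Let $\Gamma_S$ consist of the vectors whose coordinates lie in $[-R,R]$ and are multiples of $b/\sqrt{m\log n}$, where $b$ is a small constant. Given a family $\mathcal S$ of such sets, let $\widehat g$ minimize the empirical risk on the second sample over $\{[w]:w\in\Gamma_S,\ S\in\mathcal S\}$.

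**Theorem 6.** *Suppose that Assumptions 1, 2, 4 and (3) hold, and let $C$ be a large constant.*

*(a) If $m=\lceil CD(\varepsilon_n^*)\log^pn\rceil$ and $\mathcal S$ contains all sets of at most $m$ inputs, then $\mathbb E\,\mathcal E(\widehat g)\lesssim\varepsilon_n^*$.*

*(b) In the model of Example 1, let $\tau=\log(5/\delta)$ and $m=\lceil C(D(\varepsilon_n^*)\log^pn+\tau)\rceil$. Let $\mathcal S$ contain only $\{x_1,\dots,x_m\}$. Then, with probability at least $1-\delta$,*

$$\mathcal E(\widehat g)\lesssim\varepsilon_n^*+(\tau\log n/n)^{1/(2-\theta)}.$$

*For $r=1$ and fixed $\delta$, this estimator uses $O(\log^pn)$ uniformly sampled points and $n^{1+o(1)}$ operations and inner products.*

Both theorems are proved in Appendix B.

## 6 From surrogates to classification loss

Let $\ell(y,z)=(1-yz)_+$ with $y\in\{-1,1\}$. The excess misclassification risk of $\operatorname{sign}f$ is at most $\mathcal E(f)$ [16, Theorem 2.31], so all our upper bounds apply to it. For sign-valued $f$ it equals $\mathcal E(f)/2$, so lower bounds over all estimators transfer as well.

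Fix $p\in(0,1)$ and $\theta,r\in(0,1]$. Let $\mathfrak P$ be the class of distributions satisfying Assumptions 2 and 4 and (3), with $a,c_0,A_0$ larger than suitable constants depending on $p$. We say that a predictor *uses $m$ points* if it has the form $F(\langle z_1,x\rangle,\dots,\langle z_m,x\rangle)$, where the $z_j$ are sample inputs. Both the points and the function $F$ may depend on all the data.

**Theorem 7.**

*(a) For large $n$, every estimator satisfies $\sup_{\mathfrak P}\mathbb E\,\mathcal E(\widehat f)\gtrsim(\log^pn/n)^{\zeta(2-\theta)}$.*

*(b) For every $\varepsilon\in(0,1/2]$ there is $P\in\mathfrak P$ such that, for any sample size, an estimator using $m$ points with $\mathbb E\,\mathcal E(\widehat f)\le\varepsilon/8$ has $\mathbb E\,m\gtrsim D(\varepsilon)\log^p(1/\varepsilon)$.*

*(c) Let $\widehat w_\lambda$ solve (2) over all of $\mathcal H$. For large $n$ there is $P\in\mathfrak P$ such that, with probability at least $1/2$, $\inf_{\lambda>0}\mathcal E(\widehat w_\lambda^{cl})\gtrsim n^{-\zeta(2p)}$.*

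When $\theta=1$, the exponents in (a) and (b) are already attained in the sub-gaussian model of [9].

**Theorem 8.** *Let $\theta=1$, and let $\mathfrak P'\subset\mathfrak P$ consist of the distributions that satisfy Example 1 with sufficiently large fixed constants. For large $n$, every estimator has $\sup_{\mathfrak P'}\mathbb E\,\mathcal E(\widehat f)\gtrsim n^{-\zeta(1)}$. For every $\varepsilon\in(0,1/2]$, an estimator using at most $cD(\varepsilon)/\log n$ points has $\sup_{\mathfrak P'}\mathbb E\,\mathcal E(\widehat f)\gtrsim\varepsilon$.*

The proofs are in Appendix C.

### 6.1 Discussion of the results

The table lists the resources for excess hinge risk $\varepsilon$, with $D=D(\varepsilon)$ and logarithms omitted.

| | Sample size | Points in training | Points in predictor |
|---|---|---|---|
| [9] | $\max\{D\varepsilon^{-(2-\theta+\theta p)},\varepsilon^{-(1+r)/(2r)}\}$ | $D\varepsilon^{-2p}$ | $D\varepsilon^{-2p}$ |
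| Corollary 4 and Theorem 5 | $D\varepsilon^{-\max\{2-\theta,2p\}}$ | $D\varepsilon^{-2p}$ | $D$ |
| Theorem 6 (non-convex) | $D\varepsilon^{-(2-\theta)}$ | $D$ in case (b) | $D$ |
| Lower bound, Theorem 7 | $D\varepsilon^{-(2-\theta)}$ | | $D$ |

For $2p<2-\theta$, the convex Nyström estimator is minimax optimal on $\mathfrak P$ up to a constant. For $2p>2-\theta$, Theorem 7(c) shows that the slower exponent of Corollary 4 is exact for the clipped hinge risk of the full support vector machine. Theorem 6(a) attains the minimax exponent in both regimes. In both regimes, the number of points in Theorem 5 is optimal for its accuracy, up to a constant.

Two questions remain open. The first is whether a polynomial-time method attains the minimax exponent on $\mathfrak P$ when $2p>2-\theta$. The second is the minimax rate on the sub-gaussian subclass when $\theta<1$. We have not treated exponential eigenvalue decay separately.

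## Appendix A. Proofs of Section 4

The standard inequalities (K1)–(K5) are stated in Appendix D. By Assumption 2, any subset of the ball of radius $R$ contains a $t$-net for $\|\cdot\|_\psi$ of log-cardinality at most $(2aR/t)^{2p}$.

### A.1 Gram matrices and projections

**Lemma 9.** *Let $\gamma_1\ge\dots\ge\gamma_N$ be the eigenvalues of the Gram matrix of $N$ independent copies of $X$. For $1\le k\le N$ and $z\ge0$, with probability at least $1-e^{-z}$,*

$$(\gamma_1\cdots\gamma_k)^{1/k}\lesssim k^{-1/p}(N+z).$$

**Proof.** Let $Uw=(\langle w,x_i\rangle)_{i\le N}$. If $\|v\|_\psi\le t$, then $\mathbb E\exp(\|Uv\|^2/t^2)\le2^N$.

Take nets $\mathcal N_j$ of the unit ball at scales $t_j=2ak^{-1/(2p)}2^{-j}$, with $\log|\mathcal N_j|\le k4^{pj}$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. By Markov's inequality and a union bound, with probability at least $1-e^{-z}$, the difference $v$ along every link at every level $j\ge1$ satisfies

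$$\|Uv\|^2\le t_{j-1}^2(N+k4^{pj}+j+z).$$

Since $p<1$ and $k\le N$, the square roots sum to at most $\varrho=Ck^{-1/(2p)}\sqrt{N+z}$.

For fixed $w$ in the unit ball, its nearest net points $w_j$ satisfy $\sum_j\mathbb E\|U(w-w_j)\|^2<\infty$, so $Uw_j\to Uw$ almost surely. Apply this to a countable dense set. It follows that the image of the unit ball under $U$ is covered by at most $e^k$ closed Euclidean balls of radius $\varrho$.

This image is an ellipsoid with semi-axes $\sqrt{\gamma_i}$. Projecting onto its first $k$ axes and comparing volumes gives $\prod_{i\le k}\sqrt{\gamma_i}\le(e\varrho)^k$. ∎

The next lemma combines this with the usual leverage score argument [1, 12].

**Lemma 10.** *If $m\gtrsim\alpha^{-p}(\tau+\log n)$, then $\|\widehat\Sigma^{1/2}(I-\mathcal P_m)\|^2\le\alpha$ with probability at least $1-e^{-n}-e^{-\tau}$.*

**Proof.** Apply Lemma 9 with $N=n$ and $z=n+\log n$ to every $k\le n$. With probability at least $1-e^{-n}$, the $k$-th eigenvalue of $\widehat\Sigma$ is at most $Ck^{-1/p}$ for all $k$. Then

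$$\widehat d:=\sum_il_i=\operatorname{Tr}\widehat\Sigma(\widehat\Sigma+\alpha I)^{-1}\lesssim\alpha^{-p}.$$

Condition on the data and put $v_i=n^{-1/2}(\widehat\Sigma+\alpha I)^{-1/2}x_i$. For $i\sim\pi$, the positive operator $v_i\otimes v_i/\pi_i$ has norm at most $T^2\widehat d$ and mean $\widehat\Sigma(\widehat\Sigma+\alpha I)^{-1}\preceq I$. It acts on a space of dimension at most $n$. By (K4), the average of $m$ copies is within $1/2$ of its mean with probability at least $1-e^{-\tau}$.

If $u\perp\mathcal B_m$, this average annihilates $(\widehat\Sigma+\alpha I)^{1/2}u$. Hence $\langle u,\widehat\Sigma u\rangle\le\frac12\langle u,(\widehat\Sigma+\alpha I)u\rangle$, which is the claim. ∎

### A.2 A localized deviation bound

Let $\Lambda=2\sqrt{\log n}\ge2$. For $\|v\|_\psi\le t$, define

$$W_{v,t}=t^{-1}|\langle v,X\rangle|\,\mathbf 1\{|\langle v,X\rangle|>\Lambda t\}.$$

Since $z-z^2\le\Lambda-\Lambda^2\le-2\log n$ for $z\ge\Lambda$, we have $\mathbb Ee^{W_{v,t}}\le1+2/n^2$. Therefore

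$$PW_{v,t}\le1/n,\qquad\mathbb E\exp(nP_nW_{v,t})\le e.\tag{4}$$

Put $Q(w)=Ph_w+\lambda\|w\|^2$.

**Lemma 11.** *For every $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$\Xi:=\sup_{w\in\mathcal H}\Big(|(P_n-P)h_w|-\tfrac12Q(w)\Big)_+\le\rho_0:=C_0\Big[\Big(\frac{\omega_n}{\lambda^pn}\Big)^{\frac1{\kappa-p}}+\Big(\frac\tau n\Big)^{\frac1{2-\theta}}\Big].$$

**Proof.** Dividing $\ell$ and $\lambda$ by a constant, we may assume that $G\le1$ and $|h_w|\le2GM\le1/8$. Then $|(P_n-P)h_w|\le1/4$, so we need only consider $Q(w)\le1/2$ and $\rho_0\le1$. Assumption 3 with $u=1$ gives $Ph_w^2\le V(Ph_w)^\theta$.

For $\rho\in[\rho_0,1]$, let $Z_\rho=\sup_{Q(w)\le\rho}|(P_n-P)h_w|$. Fix a small $\eta\in(0,1)$. We show that, if $C_0$ is large depending on $\eta$, then

$$\mathbb EZ_\rho\lesssim\sqrt\eta\,\rho,\tag{5}$$

with a hidden constant independent of $\eta$. By continuity, separability and monotone convergence, it suffices to take the supremum over a finite set $\mathcal F\subset\{Q\le\rho\}$.

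*Step 1: the chain.* Let $t_k=t_02^{-k}$, with $t_0$ chosen below. Take $t_k$-nets $\mathcal N_k\subset\mathcal F$ with

$$\log|\mathcal N_k|\le H_k:=nq\,4^{pk},\qquad q:=\frac1n\Big(\frac{2a\sqrt{\rho/\lambda}}{t_0}\Big)^{2p}.$$

At levels with $H_k<\log2$ the net is a single point, and we use the same point at all these levels. At the other levels, $\log(2|\mathcal N_k|)\le2H_k$.

A link at level $k\ge1$ is a function $g=h_w-h_{w'}$, where $w\in\mathcal N_k$ and $w'$ is a fixed nearest point in $\mathcal N_{k-1}$. For $w\in\mathcal F$, the function $h_w$ is almost surely the sum of some $h_{w_0}$, with $w_0\in\mathcal N_0$, and one link from each of finitely many levels.

By (K2), level zero contributes at most a constant times

$$\sqrt{\rho^\theta(q+1/n)}+q+1/n .$$

For large $C_0$ we have $\tau/n\le\eta\rho_0^{2-\theta}$. So this contribution is $\lesssim\sqrt\eta\rho$ as soon as $q\le\eta\rho^{2-\theta}$. Since $|g|\le|\langle w-w',X\rangle|$, (K1) bounds the contribution of level $k$ by

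$$Ct_0\sqrt q\;2^{-k(1-p)}.\tag{6}$$

*Step 2: the case $s=2$.* Take $t_0=\rho^{\theta/2}$. Here $\kappa-p=2-\theta-p(1-\theta)$, so $\rho\ge\rho_0$ gives $q\le\eta\rho^{2-\theta}$. Summing (6) proves (5).

*Step 3: the case $s<2$.* Take $t_0=1/\Lambda$. Put $u_k=2^{-k}$ and $u_*=\rho^{\theta/s}$, which lies in $[\rho,1]$. Let $J=\log n$ if $s=2-2p$, and $J=1$ otherwise. Then $\omega_n=J^2\log^pn$, and $\rho\ge\rho_0$ gives

$$J^2q\le\eta\rho^\kappa\le\eta\rho^{2-\theta}.\tag{7}$$

By (6), the levels with $u_k<u_*$ contribute $\lesssim\sqrt q\,u_*^{1-p}$ in total.

At a level with $u_k\ge u_*$, split each link as $g=g'+g''$, where

$$g'=g\,\mathbf 1\{|\langle w-w',X\rangle|\le2u_k\}.$$

We have $|g'|\le2u_k$, and hence $|g'|\le\min\{|h_w|,2u_k\}+\min\{|h_{w'}|,2u_k\}$. Assumption 3 gives

$$P(g')^2\lesssim u_k^{2-s}\rho^\theta .$$

Since $2u_k=\Lambda t_{k-1}$, we also have $|g''|\le t_{k-1}W_{w-w',t_{k-1}}$. By (4) and Jensen's inequality,

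$$\mathbb E\max|(P_n-P)g''|\le t_{k-1}(2+\log|\mathcal N_k|)/n .$$

Apply (K2) to the functions $g'$. The level then contributes at most a constant times

$$b_k+qu_k^{1-2p},\qquad\text{where } b_k=\sqrt{q\rho^\theta}\;u_k^{1-p-s/2}.$$

The function $\rho^\theta u^{1-s}$ is monotone in $u$ and takes the values $u_*$ and $\rho^\theta$ at the endpoints of $[u_*,1]$. It is therefore at least $\rho$ on this interval, and

$$qu_k^{1-2p}=\frac{b_k^2}{\rho^\theta u_k^{1-s}}\le\frac{b_k^2}\rho .$$

The $b_k$ form a geometric sequence, which is constant only when $s=2-2p$. It has at most $\log_2n$ terms, because $u_*\ge\rho\ge1/n$. Using (7),

$$\sum_kb_k+\sqrt q\,u_*^{1-p}\lesssim J\sqrt q\,\max\{\rho^{\theta/2},\rho^{\theta(1-p)/s}\}=J\sqrt q\,\rho^{1-\kappa/2}\le\sqrt\eta\,\rho .$$

Consequently $\sum_kb_k^2/\rho\lesssim\eta\rho$, and (5) follows.

*Step 4: peeling.* For each $j\ge0$ with $\rho_j=2^j\rho_0\le1$, apply (K3) with $z_j=\tau+j+1$. We have $z_j/n\le2\eta\rho_j^{2-\theta}$. Thus, with probability at least $1-e^{-\tau}$, for all these $j$,

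$$Z_{\rho_j}\le C\sqrt\eta\,\rho_j\le\rho_j/4,$$

provided $\eta$ is small. If $Q(w)\le\rho_0$, the deviation at $w$ is at most $\rho_0/4$. If $\rho_{j-1}<Q(w)\le\rho_j$, it is at most $Q(w)/2$. These cases cover all $w$ with $Q(w)\le1/2$. ∎

### A.3 Proof of Theorem 1

Clipping and comparison with $\beta=0$ give

$$\lambda\|\widehat\beta\|^2\le\widehat L(0)-\widehat L(\widehat\beta^{cl})\le GM .$$

So $Q(\widehat\beta)\le3GM$ always, and we may assume $\tau\le n$. Define

$$Z=\ell(Y,\langle w_\lambda,X\rangle)-\ell(Y,w_\lambda^{cl}(X)).$$

Then $0\le Z\le G|\langle w_\lambda,X\rangle|$ and $PZ\le\mathcal A(\lambda)$.

On the event of Lemma 10, the Lipschitz property gives $\widehat L(\mathcal P_mw_\lambda)\le\widehat L(w_\lambda)+G\sqrt\alpha\|w_\lambda\|$. Comparing $\widehat\beta$ with $\mathcal P_mw_\lambda$ in (2), we get

$$P_nh_{\widehat\beta}+\lambda\|\widehat\beta\|^2\le P_nh_{w_\lambda}+\lambda\|w_\lambda\|^2+P_nZ+G\sqrt\alpha\|w_\lambda\|.$$

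Apply the definition of $\Xi$ on both sides and use $Q(w_\lambda)\le\mathcal A(\lambda)$:

$$\tfrac12Q(\widehat\beta)\le\tfrac32\mathcal A(\lambda)+2\Xi+P_nZ+G\sqrt{\alpha\mathcal A(\lambda)/\lambda}.\tag{8}$$

For the bound in expectation, use Lemma 10 with $\tau=\log n$. Its failure event contributes $O(1/n)$. Take expectations in (8), integrate the tail bound of Lemma 11, and use $\mathbb EP_nZ\le\mathcal A(\lambda)$.

For the bound in probability, we control $P_nZ$ in two ways. First, Markov's inequality gives $P_nZ\le5\mathcal A(\lambda)/\delta$ with probability at least $1-e^{-\tau}$.

Second, if $w_\lambda\ne0$, choose $t=C\|w_\lambda\|\ge\|w_\lambda\|_\psi$. Then $Z\le Z'+GtW_{w_\lambda,t}$, where $Z'=\min\{Z,G\Lambda t\}$. By convexity,

$$\mathbb Ee^{Z'/(G\Lambda t)}\le1+2\mathcal A(\lambda)/(G\Lambda t).$$

Chernoff's bound and (4) show that, with probability at least $1-2e^{-\tau}$,

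$$P_nZ\le2\mathcal A(\lambda)+G\Lambda t\,\tau/n+Gt(1+\tau)/n .$$

Use the smaller of the two bounds in (8). The total failure probability is at most $5e^{-\tau}=\delta$. ∎

### A.4 Proof of Proposition 3

Let $c_x(z)=\mathbb E[\ell(Y,z)-\ell(Y,f_*(x))\mid X=x]$. This function is nonnegative, convex, affine between knots, and zero at $f_*(x)$.

Fix $f=w^{cl}$ and $0<t<2M$. Where $|f(x)-f_*(x)|>t$, let $g(x)$ be the knot next to $f_*(x)$ in the direction of $f(x)$. Elsewhere let $g(x)=f_*(x)$. Then $c_x(f(x))\ge\frac t{2M}c_x(g(x))$. Assumption 4 gives

$$\mathbb P(|f(X)-f_*(X)|>t)\le c_0\big(2M\mathcal E(f)/t\big)^\theta .$$

For $t\ge2M$ the left side is zero. Since $|h_w|\le G|f-f_*|$,

$$\mathbb E\min\{h_w^2,u^2\}\le G^2\int_0^{u/G}2t\,\mathbb P(|f-f_*|>t)\,dt\lesssim u^{2-\theta}\mathcal E(f)^\theta.\qquad∎$$

## Appendix B. Proofs of Section 5

**Lemma 12.** *For all $v,w\in\mathcal H$,*

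$$\mathcal E([v])\le4\,\mathcal E(w^{cl})+2GM\,\mathbb P(|\langle v-w,X\rangle|>\Delta/4).$$

**Proof.** Suppose that $|\langle v-w,x\rangle|\le\Delta/4$, and let $k=[v](x)$. Clipping is 1-Lipschitz and preserves nearest knots. Hence $w^{cl}(x)=(1-t)k+tk'$ for a neighbouring knot $k'$ and some $t\in[0,3/4]$. Since $c_x$ is nonnegative and affine between $k$ and $k'$, we get $c_x(k)\le4c_x(w^{cl}(x))$. At all other $x$, use $c_x(k)\le2GM$. ∎

**Lemma 13.** *Fix $w$ and let $k=\lceil C(1+\|w\|^2\log n)^p\rceil$, with $C$ large. The greedy procedure satisfies*

$$\mathbb P(\widetilde m\ge k)\le\frac1n,\qquad\mathbb E\,\widetilde m\le k+1,\qquad\mathbb P\big(|\langle w-\widetilde w,X\rangle|>\Delta/8\big)\le\frac{k+1}{n+1}.$$

*The last probability is over the procedure and an independent input $X$.*

**Proof.** Run the procedure on $N\in\{n,n+1\}$ inputs. If $k>N$, it cannot select $k$ points. Otherwise, apply Lemma 9 to every subset of $k$ inputs, with $z=(k+1)\log N$. With probability at least $1-1/N$, all their Gram matrices $K$ satisfy

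$$(\det K)^{1/k}\lesssim k^{1-1/p}\log n .$$

Suppose that on this event the procedure selects $k$ points. Let $e_1,\dots,e_k$ be their Gram–Schmidt basis, and let $d_j$ be the distance of the $j$-th point from the span of the earlier ones. The residual at that point, when it is selected, is $d_j|\langle w,e_j\rangle|>\Delta/8$. Also $\prod_jd_j^2=\det K$. Bessel's inequality and the AM–GM inequality give

$$\|w\|^2\ge(\Delta/8)^2\sum_{j\le k}d_j^{-2}\ge(\Delta/8)^2\,k\,(\det K)^{-1/k}\gtrsim k^{1/p}/\log n .$$

This contradicts the choice of $k$. Hence $\mathbb P(\widetilde m\ge k)\le1/N$, and $\mathbb E\widetilde m\le k+1$ because $\widetilde m\le N$.

The last claim follows from the classical leave-one-out argument. Add $X$ as an $(n+1)$-th input. If it is never selected, the runs with and without it coincide, and its final residual is at most $\Delta/8$. By exchangeability, it is selected with probability at most $(k+1)/(n+1)$. ∎

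**Proof of Theorem 5.** Corollary 4 gives $\mathbb E\|\widehat\beta\|^2\lesssim\varepsilon_n^{1-1/r}$. Condition on $\widehat\beta$ and apply Lemma 13. Jensen's inequality gives $\mathbb E\widetilde m\lesssim D(\varepsilon_n)\log^pn$. By Lemmas 12 and 13,

$$\mathbb E\,\mathcal E([\widetilde\beta])\lesssim\varepsilon_n+D(\varepsilon_n)\,\omega_n/n=\varepsilon_n+\varepsilon_n^\kappa\lesssim\varepsilon_n.\qquad∎$$

**Proof of Theorem 6.** Let $\Gamma=\bigcup_{S\in\mathcal S}\Gamma_S$. We have

$$|\Gamma_S|\le(1+2R\sqrt{m\log n}/b)^m,\tag{9}$$

so $\log(2|\Gamma|)\lesssim m\log n$.

Condition on the first sample. By Assumption 4, the excess loss of a knot-valued $g$ is bounded and has second moment $\lesssim\mathcal E(g)^\theta$. Let $z=(m\log n+\tau)/n$ with $\tau\ge1$. Bernstein's inequality, a union bound and Young's inequality show that, with probability at least $1-e^{-\tau}$, the empirical excess risk of every candidate $g$ is within $\mathcal E(g)/2+Cz^{1/(2-\theta)}$ of $\mathcal E(g)$. (For $z>1$ this is trivial.) Therefore

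$$\mathcal E(\widehat g)\lesssim\min_{v\in\Gamma}\mathcal E([v])+\Big(\frac{m\log n+\tau}n\Big)^{\frac1{2-\theta}}.\tag{10}$$

The choice of $\varepsilon_n^*$ gives $D(\varepsilon_n^*)\log^{1+p}n/n=(\varepsilon_n^*)^{2-\theta}$. It remains to bound the minimum.

Let $w=w_\lambda$ with $\lambda=(\varepsilon_n^*)^{1/r}$. Then $\|w\|\le R$ and $\mathcal E(w^{cl})\le A_0\varepsilon_n^*$. The projection $\Pi_Sw$ onto the span of $S$ is within distance $b/\sqrt{\log n}$ of some $v\in\Gamma_S$. Since $\|\cdot\|_\psi\lesssim\|\cdot\|$, a small $b$ ensures $\mathbb P(|\langle v-\Pi_Sw,X\rangle|>\Delta/8)\le2/n$. By Lemma 12, for every $S\in\mathcal S$,

$$\min_{v\in\Gamma}\mathcal E([v])\lesssim\varepsilon_n^*+\mathbb P_X\big(|\langle w-\Pi_Sw,X\rangle|>\Delta/8\big).\tag{11}$$

(a) Run the greedy procedure for $w$ on the first sample. By Lemma 13, its selection belongs to $\mathcal S$ except with probability $1/n$, and the last term of (11) has expectation $\lesssim m/n\lesssim\varepsilon_n^*$. Integrating the tail bound (10) completes the proof.

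(b) Let $\alpha=b^2/(R^2\log n)$. The vector $(\Sigma+\alpha I)^{-1/2}X$ is centered and sub-gaussian. Its covariance has norm at most one and trace $\lesssim\alpha^{-p}$. By (K5), its empirical covariance on $m$ points is within $1/2$ of the true one with probability at least $1-e^{-\tau}$.

As in Lemma 10, this gives $\|\Sigma^{1/2}(I-\Pi_S)\|^2\le\alpha$. Hence $\|w-\Pi_Sw\|_\psi\lesssim b/\sqrt{\log n}$, and the last term of (11) is at most $2/n$ for small $b$. Together with (10), this proves the risk bound.

For $r=1$ and fixed $\delta$, we have $R=O(1)$ and $m=O(\log^pn)$. By (9), $|\Gamma|=\exp(O(\log^pn\,\log\log n))=n^{o(1)}$. Embedding the sample takes $O(nm)$ inner products and $O(nm^2)$ operations. Each candidate is then evaluated in $O(nm)$ operations. ∎

## Appendix C. Proofs of Section 6

Throughout, $0<\varepsilon\le1/2$ and $R^2=\varepsilon^{1-1/r}$, so that $R\ge1$ and $R^{2p}=D(\varepsilon)$. The vectors $e_0,e_1,\dots$ are orthonormal. We use two observations.

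*Approximation.* Suppose that $\mathcal E(e_0)\le\varepsilon$ and that some $w_*$ with $\|w_*\|\lesssim R$ has $\mathcal E(w_*)=0$. Since $\mathcal E(0)\le1$ and $\min\{\varepsilon,\lambda R^2\}\le\varepsilon^{1-r}(\lambda R^2)^r=\lambda^r$, we get

$$\mathcal A(\lambda)\lesssim\min\{1,\ \lambda+\varepsilon,\ \lambda R^2\}\lesssim\lambda^r.\tag{12}$$

*Covering* (see also [15]). For all $v>0$, the Euclidean unit ball $B_2^d$ satisfies

$$\log N(B_2^d,\|\cdot\|_\infty,v/\sqrt d)\le C_p\,d\,v^{-2p}.\tag{13}$$

To see this, round coordinates toward zero. It then suffices to count the $z\in\mathbb Z^d$ with $\|z\|^2\le d/v^2$. For any $\gamma>0$, their number is at most $e^{\gamma d/v^2}(\sum_{j\in\mathbb Z}e^{-\gamma j^2})^d$. Moreover,

$$\log\sum_{j\in\mathbb Z}e^{-\gamma j^2}\le\log\Big(1+\frac2{e^\gamma-1}\Big)\le C_p\,\gamma^{-p/(1-p)}.$$

Taking $\gamma=v^{2-2p}$ proves (13).

### C.1 Proof of Theorem 7(a) and (b)

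Set

$$\mu=\varepsilon^\theta,\qquad\nu=\varepsilon^{1-\theta}/2,\qquad K=\log(1+1/\mu),\qquad d=2\lceil(R^2K)^p\rceil .$$

For $b\in\{-1,1\}^d$, define $P_b$ as follows. With probability $1-\mu$, let $(X,Y)=(e_0,1)$. For each $j\le d$, let $X=z_j:=(\sqrt d/R)e_j$ with probability $\mu/d$, and let $\mathbb E[Y\mid X=z_j]=\nu b_j$.

We first check that $P_b\in\mathfrak P$.

- We have $\mathcal E(e_0)=\mu\nu=\varepsilon/2$, and $e_0+(R/\sqrt d)\sum_jb_je_j$ is a Bayes predictor. So (12) applies.
- We have $\|w\|_\psi\le2|w_0|+\sqrt d\,(R\sqrt K)^{-1}\max_{1\le j\le d}|w_j|$. Applying (13) in dimensions $1$ and $d$ gives Assumption 2.
- Suppose that a sign-valued $g$ differs from $f_*$ on mass $\mu_0$ at $e_0$ and on mass $\mu_1\le\mu$ elsewhere. Then $\mathcal E(g)=2\mu_0+2\nu\mu_1$. Hence $\mu_0\le\mathcal E(g)^\theta$ and $\mu_1\le(\mathcal E(g)/2\nu)^\theta\mu^{1-\theta}=\mathcal E(g)^\theta$. This is Assumption 4.

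Under $P_b$, every predictor satisfies

$$\mathcal E(f)\ge\frac\varepsilon{2d}\,\#\{j:\ b_jf(z_j)\le0\}.\tag{14}$$

(a) If $b$ and $b'$ differ in one coordinate, then

$$\mathrm{KL}(P_b^n\|P_{b'}^n)\le4n\mu\nu^2/d=n\varepsilon^{2-\theta}/d .$$

Take $\varepsilon=c(\log^pn/n)^{\zeta(2-\theta)}$. Then $K\gtrsim\log n$, so the divergence is at most one for small $c$. By Pinsker's inequality, under the uniform prior on $b$, each event in (14) has probability at least $(1-2^{-1/2})/2$. The average excess risk is therefore at least $\varepsilon/14$.

(b) Choose $b$ with $d/2$ entries of each sign. A predictor using $m$ points is constant on the atoms $z_j$ that were not selected, since they are orthogonal to all selected points. So at least $d/2-m$ indices are counted in (14). Thus $\mathbb E\,\mathcal E(\widehat f)\le\varepsilon/8$ forces $\mathbb Em\ge d/4\gtrsim D(\varepsilon)\log^p(1/\varepsilon)$. ∎

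### C.2 Proof of Theorem 7(c)

Let $N=100n$, $\varepsilon=N^{-\zeta(2p)}$ and $\varrho=N^{1/2-1/(2p)}$. Fix $b\in\{-1,1\}^N$ with $N/2$ entries of each sign. Let $X$ be uniform on the atoms

$$z_j=(1+\varepsilon b_j)e_0+\varrho e_j,\qquad j\le N,$$

and let $\mathbb P(Y=1\mid X)=0.6$.

Then $f_*=1$, and Assumption 4 holds for every $\theta$. Since $\|w\|_\psi\lesssim|w_0|+\varrho\max_{1\le j\le N}|w_j|$, Assumption 2 follows from (13). The vector $e_0-(\varepsilon/\varrho)\sum_jb_je_j$ is a Bayes predictor with squared norm $1+\varepsilon^2N^{1/p}=1+R^2$. Also $\mathcal E(e_0)\le\varepsilon$, so (12) applies.

For large $n$, the following hold together with probability at least $1/2$:

1. At most $0.32n$ observations have label $+1$ and lie at an atom with $b_j=-1$.
2. At least $0.33n$ atoms are observed and carry only negative labels.

The first follows from the law of large numbers, which also gives at least $0.38n$ negative observations. The expected number of observations that share their atom with another is at most $n/100$. By Markov's inequality it is at most $0.05n$ with probability at least $4/5$, which gives the second.

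Fix any $\lambda>0$. The optimality conditions give $2\lambda n\,\widehat w_\lambda=\sum_i\gamma_iy_ix_i$ with $\gamma_i\in[0,1]$. Here $\gamma_i=0$ if the margin $y_i\langle\widehat w_\lambda,x_i\rangle$ exceeds one, and $\gamma_i=1$ if it is below one. Put

$$S_j=\sum_{i:\,x_i=z_j}\gamma_iy_i,\qquad\chi=\frac{\varrho^2}{2\lambda n},\qquad t=\langle\widehat w_\lambda,e_0\rangle .$$

Then

$$2\lambda n\,t=\sum_j(1+\varepsilon b_j)S_j,\qquad F_j:=\langle\widehat w_\lambda,z_j\rangle=t(1+\varepsilon b_j)+\chi S_j .$$

Suppose that $t\ge1$, and let $\xi=\min\{1,1/\chi\}$. If $S_j>0$, then $F_j\le1$, which forces $b_j=-1$ and $S_j\le1/\chi$. So $S_j$ is at most $\xi$ times the number of positive observations at $z_j$.

At an observed atom with only negative labels, either $F_j>-1$ and $S_j\le-1$, or $F_j\le-1$ and $S_j\le-1/\chi$. In both cases $S_j\le-\xi$. Hence

$$2\lambda n\,t\le(1-\varepsilon)\,\xi\,(0.32n-0.33n)<0,$$

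a contradiction.

So $t<1$, and $F_j<1-\varepsilon$ at every unobserved atom with $b_j=-1$. These atoms have mass at least $0.49$, and each has conditional excess risk at least $0.2\varepsilon$. ∎

### C.3 Proof of Theorem 8

Let $d=\lceil48R^{2p}\rceil$. For a unit vector $v\in\mathbb R^d$, define $P_v$, with inputs in $\mathbb R\times\mathbb R^d$, as a mixture.

- With probability $1-\varepsilon$, let $Y$ and $\xi\in\{-1,1\}^d$ be independent and uniform, and set $X=(Y,\xi/R)$.
- With probability $\varepsilon$, draw a standard Gaussian $g\in\mathbb R^d$ conditioned on $|\langle v,g\rangle|\ge1$. Set $X=(0,g/R)$ and $Y=\operatorname{sign}\langle v,g\rangle$.

The input is centered, and the conditioning event has probability greater than $0.31$. For $w=(w_0,w')$, both $\|w\|_\psi$ and $\|\Sigma^{1/2}w\|$ are comparable to $|w_0|+\|w'\|/R$. Since $R^{-2}\lesssim d^{-1/p}$, the conditions of Example 1 hold.

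The vector $(1+\sqrt d,Rv)$ has zero risk and norm $\lesssim R$. So the labels are noiseless and Assumption 4 holds with $\theta=1$. The vector $e_0=(1,0)$ has risk $\varepsilon$, so (12) applies. Hence $P_v\in\mathfrak P'$.

For an unconditioned standard Gaussian $g$, define

$$\mathcal R_v(f)=\mathbb E\big[\ell(\operatorname{sign}\langle v,g\rangle,f(0,g/R))\,\mathbf 1\{|\langle v,g\rangle|\ge1\}\big].$$

Under $P_v$ we have $\mathcal E(f)\ge\varepsilon\mathcal R_v(f)$. If $\langle v,v'\rangle\le1/2$, the event $\{\langle v,g\rangle\ge1,\ \langle v',g\rangle\le-1\}$ has probability at least an absolute constant $c_1>0$. Since $\ell(1,z)+\ell(-1,z)\ge2$, such pairs satisfy

$$\mathcal R_v(f)+\mathcal R_{v'}(f)\ge2c_1\quad\text{for every }f.\tag{15}$$

*Sample size.* A spherical cap $\{v':\langle v,v'\rangle>1/2\}$ has measure at most $e^{-d/8}$. So there are at least $e^{d/8}$ unit vectors with pairwise inner products at most $1/2$.

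Let $P_0$ be the mixture in which the second component has an unconditioned $g$ and an independent uniform label. Then $\mathrm{KL}(P_v\|P_0)\le\varepsilon\log(2/0.31)\le2\varepsilon$. Take $\varepsilon=n^{-\zeta(1)}$, so that $n\varepsilon=R^{2p}$. By Fano's inequality, every test among the chosen vectors has average error probability at least

$$1-\frac{2n\varepsilon+\log2}{d/8}\ge\frac12 .$$

Apply this to the test that minimizes $\mathcal R_v(\widehat f)$. By (15), the average excess risk is at least $c_1\varepsilon/2$.

*Number of points.* Now let $\varepsilon$ be arbitrary and draw $v$ uniformly from the sphere. Generate the conditioned Gaussians by rejection from a sequence independent of $v$. With probability at least $0.9$, the first $33n$ proposals suffice. In that case, the $\mathbb R^d$-components of all sample inputs come from a pool of $34n$ vectors independent of $v$.

At most $(35n)^m$ subspaces are spanned by $m$ or fewer pool vectors. The projection $\Pi$ onto a fixed subspace of dimension at most $d/16$ has $\mathbb E\|\Pi v\|\le1/4$. Concentration on the sphere [20] gives $\mathbb P(\|\Pi v\|>1/2)\le2e^{-c_2d}$.

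Let $m\le cD(\varepsilon)/\log n$ with $c$ small. A union bound shows that, with probability at least $1/2$, the projection onto the span of the $\mathbb R^d$-components of the selected points satisfies $\|\Pi v\|\le1/2$. (For $m=0$ this is trivial, and $m\ge1$ forces $d$ to be large.)

On this event put $v'=(2\Pi-I)v$, so that $\langle v,v'\rangle\le-1/2$. The value $\widehat f(0,g/R)$ depends only on $\Pi g$. The reflection $2\Pi-I$ preserves both $\Pi g$ and the Gaussian law, so $\mathcal R_{v'}(\widehat f)=\mathcal R_v(\widehat f)$. By (15), $\mathcal E(\widehat f)\ge c_1\varepsilon$. ∎

## Appendix D. Known results

**(K1)** [4, Chapter 2] If $N$ functions satisfy $\mathbb Ee^{g^2/t^2}\le2$, then

$$\mathbb E\max_g|(P_n-P)g|\le Ct\sqrt{\log(2N)/n}.$$

**(K2)** [4, Chapter 2] If $N$ functions satisfy $|g|\le b$ and $Pg^2\le v$, then

$$\mathbb E\max_g|(P_n-P)g|\le C\Big(\sqrt{v\log(2N)/n}+b\log(2N)/n\Big).$$

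**(K3)** Talagrand's inequality [5]. For a countable class with $|g|\le b$ and $Pg^2\le v$, let $Z=\sup_g|(P_n-P)g|$. With probability at least $1-e^{-z}$,

$$Z\le2\,\mathbb EZ+C\big(\sqrt{vz/n}+bz/n\big).$$

**(K4)** Matrix Bernstein inequality [19]. Let $A_1,\dots,A_m$ be i.i.d. positive semidefinite $n\times n$ matrices with $\|A_1\|\le b$ and $\mathbb EA_1\preceq I$. Then

$$\mathbb P\Big(\Big\|\frac1m\sum_iA_i-\mathbb EA_1\Big\|>\frac12\Big)\le2n\,e^{-cm/b}.$$

**(K5)** [10, Theorem 9] Let a centered sub-gaussian vector in a Hilbert space have covariance $S$ with $\|S\|\le1$. For $\tau\ge1$, the empirical covariance $\widehat S$ of $m$ copies satisfies, with probability at least $1-e^{-\tau}$,

$$\|\widehat S-S\|\le C\Big(\sqrt{\frac{\operatorname{Tr}S+\tau}m}+\frac{\operatorname{Tr}S+\tau}m\Big),$$

where $C$ depends only on the sub-gaussian constant.
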